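# A Short Proof that Data-Free Nfer Satisfiability is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nfer is a rule language that derives labeled time intervals from a trace of events. Kauffman, Larsen, and Zimmermann proved that satisfiability is undecidable for its data-free fragment, by converting traces to words and simulating two context-free grammars. We give a direct reduction from the halting problem, in which an interval carries the content of a tape cell determined by the initial cells that it covers. The reduction has two input identifiers, five fixed rules, and one rule schema, and it is verified by one induction. The same tools give a short proof that satisfiability of cycle-free data-free specifications is ExpSpace-hard, strengthening their NExpTime lower bound.

## 1 Introduction

Nfer is a Runtime Verification language whose rules summarize an event trace as a hierarchy of intervals [4]. A specification is *satisfiable* if some trace makes it produce an interval with a given label. When intervals carry unbounded data, even evaluation on a given trace is undecidable, because the data can hold the counters of a Minsky machine [6]. Without data, evaluation takes polynomial time. Nevertheless, Kauffman, Larsen, and Zimmermann showed that satisfiability remains undecidable [5, Theorem 1]. This article gives a simpler proof of their theorem.

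The proof in [5], the only earlier one we know, starts from the undecidability of intersection emptiness for context-free grammars. The trace must supply a word common to two languages, and most of the effort goes into reading that word. Four families of rules detect simultaneous events, discard them, and convert the remaining events into a chain of lettered intervals, with one ancillary event left over. Two more families simulate grammars in Chomsky normal form and intersect them. Three two-part lemmas relate traces to words and words to traces.

In our reduction there is no word to read. The trace supplies only a stretch of blank tape and a starting position, and the rules run a Turing machine on it. The content of cell $x$ after $k$ steps depends only on the initial cells $x-k,\dots,x+k$, so we make it the label of the interval covering those cells. That label is a function of the labels of three shorter intervals. Every trace describes either the intended computation or a tape without a head, so no trace needs to be checked for well-formedness. The only undecidability result we use is that of halting on a blank tape [8].

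We also revisit the other hardness result of [5], the NExpTime lower bound for cycle-free specifications (their Theorem 4). We replace its twelve rule families and seven propositions with a short reduction that proves ExpSpace-hardness. The undecidability proof does not depend on this part.

### 1.1 Related Work

From [5] we take the two rules that link consecutive timestamps, and the use of **meet** for concatenation and **coincide** for intersection.

Computing the label of a segment from those of slightly shorter segments is the principle of the trellis automata of Culik et al. [3]. Okhotin showed that these are equivalent to linear conjunctive grammars [9], and our rule schema is a three-neighbor version of his translation from automata to grammars. Describing a Turing machine by a local update function is classical; see Smith [10]. Barash and Okhotin simulated Turing machines on one-letter inputs using trellis automata extended with feedback [1]. Bresolin et al. used different encodings of Turing machines for Horn fragments of Halpern and Shoham's interval logic [2].

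Our lower bound follows Meyer and Stockmeyer's method of detecting errors at an exponential distance by repeated squaring [7]. Doubling rules and error intervals also appear in [5].

## 2 Data-Free nfer

We recall the part of the language of [5] that we need. Lower bounds for this part apply to the whole language.

Let $\mathcal I$ be a finite set of identifiers, and let $\Sigma\subseteq\mathcal I$ be the input identifiers. An *event* is a pair $(\eta,t)\in\Sigma\times\mathbb N$. A *trace* is a finite sequence of events with nondecreasing timestamps, so events may be simultaneous. An *interval* is a triple $(\eta,s,e)\in\mathcal I\times\mathbb N\times\mathbb N$ with $s\le e$, and a *pool* is a set of intervals. When a pool contains $(\eta,s,e)$, we say that $[s,e]$ *has label* $\eta$.

### 2.1 Syntax

A *specification* is a finite list of rules. We use

- *inclusive* rules $\eta\leftarrow\eta_1\oplus\eta_2$, where $\oplus$ is **before**, **meet**, or **coincide**, and
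- *exclusive* rules $\eta\leftarrow\eta_1\ \mathbf{unless}\ominus\eta_2$, where $\ominus$ is **after** or **contain**.

Such a rule *writes* $\eta$ and *reads* $\eta_1$ and $\eta_2$. The dependency graph has an edge from one rule to another if the second reads what the first writes. No exclusive rule may lie on a cycle of this graph. A specification is *cycle-free* if the graph has no cycle at all.

### 2.2 Semantics

Applied to a pool, a rule produces the following from each interval $i_1=(\eta_1,s_1,e_1)$ in the pool. Here $i_2=(\eta_2,s_2,e_2)$ ranges over the $\eta_2$-labeled intervals of the pool.

| Operator | Condition | Result |
|---|---|---|
| **before** | $e_1<s_2$ | $(\eta,s_1,e_2)$ |
| **meet** | $e_1=s_2$ | $(\eta,s_1,e_2)$ |
| **coincide** | $s_1=s_2$ and $e_1=e_2$ | $(\eta,s_1,e_1)$ |
| **unless after** | no $i_2\ne i_1$ has $e_2<s_1$ | $(\eta,s_1,e_1)$ |
| **unless contain** | no $i_2\ne i_1$ has $s_1\le s_2$ and $e_2\le e_1$ | $(\eta,s_1,e_1)$ |

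To evaluate a specification $D$ on a trace $\tau$, start with the interval $(\eta,t,t)$ for each event $(\eta,t)$. Then visit the strongly connected components of the dependency graph in topological order. In each component, add what its rules produce until nothing changes. The final pool is denoted $T[\![D]\!]\,\tau$.

Inclusive rules are monotone. The intervals read by an exclusive rule are final before it runs, and those read by any rule are final once its component is finished. Hence an interval is in the final pool exactly when it comes from an event or some rule produces it from the final pool. This lets us reason about the final pool alone.

We write $\alpha\cdot\beta$ for $\alpha\ \mathbf{meet}\ \beta$ and $\alpha\wedge\beta$ for $\alpha\ \mathbf{coincide}\ \beta$. Both operations are associative. A nested right-hand side abbreviates ordinary rules: each proper compound subexpression gets a fresh identifier and one rule that writes it.

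## 3 Satisfiability of Data-Free nfer

An instance of the satisfiability problem consists of a specification $D$, the input identifiers $\Sigma$, and a target identifier $\eta_T$. The question is whether $T[\![D]\!]\,\tau$ contains an $\eta_T$-labeled interval for some nonempty trace $\tau$ over $\Sigma$.

### 3.1 Data-Free nfer Satisfiability is Undecidable

**Theorem 1.** *Satisfiability of data-free nfer is undecidable, even with only two input identifiers.*

Let $\mathcal M$ be a deterministic Turing machine with a two-way infinite tape, states $Q$, initial state $q_0$, tape alphabet $\Gamma$, blank $\square$, and transition function
$$\delta\colon Q\times\Gamma\to(Q\times\Gamma\times\{-1,+1\})\cup\{\mathit{halt}\}.$$
It is undecidable whether such a machine halts when started on a blank tape [8].

As usual, we write a configuration as a map from $\mathbb Z$ to
$$C=\Gamma\cup(Q\times\Gamma)\cup\{\mathtt{HALT}\},$$
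where the scanned cell also holds the state. When the machine halts, that cell becomes $\mathtt{HALT}$ and nothing changes afterwards. Successive configurations then satisfy
$$c_{k+1}(x)=f\bigl(c_k(x-1),\,c_k(x),\,c_k(x+1)\bigr),\tag{1}$$
where $f(a,b,c)$ is given by the first applicable case:

- If $b\in Q\times\Gamma$, it is the symbol written by $\delta(b)$, or $\mathtt{HALT}$ if $\delta(b)=\mathit{halt}$.
- If $b\in\Gamma$, and $\delta(a)$ moves right into state $q$ or, failing that, $\delta(c)$ moves left into state $q$, it is $(q,b)$.
- Otherwise, it is $b$.

In particular, $f(\square,\square,\square)=\square$.

Our specification $D$ has input identifiers $\Sigma=\{\mathtt{TICK},\mathtt{MARK}\}$. The elements of $C$ are further identifiers, and $\mathtt{HALT}$ is the target. Given any trace $\tau$, let $t_0<\dots<t_n$ be the distinct timestamps of its $\mathtt{TICK}$ events, which we call *ticks*. If there are none, put $n=-1$. The ticks serve as tape cells.

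There are three groups of rules. The first links neighboring cells:
$$D_1:\qquad
\begin{aligned}
\mathtt{PAIR}&\leftarrow\mathtt{TICK}\ \mathbf{before}\ \mathtt{TICK},\\
N&\leftarrow\mathtt{PAIR}\ \mathbf{unless\ contain}\ \mathtt{PAIR}.
\end{aligned}$$
The label $\mathtt{PAIR}$ goes to all $[t_i,t_j]$ with $i<j$. Since an interval does not exclude itself, $N$ labels exactly the minimal ones, $[t_i,t_{i+1}]$.

The second group writes the initial tape:
$$D_2:\qquad
\begin{aligned}
\mathtt{FIRST}&\leftarrow\mathtt{MARK}\ \mathbf{unless\ after}\ \mathtt{MARK},\\
(q_0,\square)&\leftarrow\mathtt{TICK}\ \mathbf{coincide}\ \mathtt{FIRST},\\
\square&\leftarrow\mathtt{TICK}\ \mathbf{unless\ contain}\ \mathtt{FIRST}.
\end{aligned}$$
Define $c_0(x)=(q_0,\square)$ if $0\le x\le n$ and $t_x$ is the timestamp of the earliest $\mathtt{MARK}$ event, and $c_0(x)=\square$ for all other $x\in\mathbb Z$. Then $D_2$ gives each $[t_x,t_x]$ exactly one label from $C$, namely $c_0(x)$. Define $c_1,c_2,\dots$ by (1). Whatever the trace, this sequence is either a translate of the run of $\mathcal M$ on the blank tape, or blank everywhere at all times.

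The third group performs a step of the machine. For all $a,b,c\in C$ it contains
$$D_3:\qquad f(a,b,c)\leftarrow(a\cdot N\cdot N)\wedge(N\cdot b\cdot N)\wedge(N\cdot N\cdot c).$$

The exclusive rules read only $\mathtt{TICK}$ and $\mathtt{MARK}$, which no rule writes, and $\mathtt{PAIR}$ and $\mathtt{FIRST}$, which are derived directly from them. So no exclusive rule lies on a cycle, and $D=D_1\cup D_2\cup D_3$ is a legal specification.

**Example 1.** Let $\delta(q_0,\square)=(q_1,1,+1)$ and $\delta(q_1,\square)=\mathit{halt}$. Ticks at $0,\dots,4$ and a mark at $1$ give the following labels. Row $k$, counted from zero, shows part of $c_k$.
$$\begin{array}{ccccc}
[0,0]:\square&[1,1]:(q_0,\square)&[2,2]:\square&[3,3]:\square&[4,4]:\square\\
&[0,2]:1&[1,3]:(q_1,\square)&[2,4]:\square&\\
&&[0,4]:\mathtt{HALT}&&
\end{array}$$

**Lemma 1.** *For every trace $\tau$ over $\Sigma$, the intervals of $T[\![D]\!]\,\tau$ with a label in $C$ are exactly*
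$$\bigl(c_k(x),\,t_{x-k},\,t_{x+k}\bigr)\qquad\text{for }k\ge0\text{ and }k\le x\le n-k.$$

*Proof.* Here "label" means a label in $C$. Only $D_2$ and $D_3$ assign such labels, and only to intervals $[t_i,t_j]$ whose endpoints are ticks. Since $N$ joins consecutive ticks, the rule of $D_3$ for $(a,b,c)$ labels $[t_i,t_j]$ exactly when $j-i\ge2$ and
$$[t_i,t_{j-2}],\qquad[t_{i+1},t_{j-1}],\qquad[t_{i+2},t_j]$$
have labels $a$, $b$, and $c$, respectively.

We use induction on $j-i$. If $j=i$, only $D_2$ applies, and it gives the single label $c_0(i)$. If $j>i$, only $D_3$ can apply.

If $j-i$ is odd, then $[t_i,t_j]$ gets no label: either $j-i=1$, or the three shorter intervals have no label by induction.

Otherwise, write $i=x-(k+1)$ and $j=x+(k+1)$ with $k\ge0$. By induction, the three shorter intervals have the unique labels $c_k(x-1)$, $c_k(x)$, and $c_k(x+1)$. By (1), $[t_i,t_j]$ has the unique label $c_{k+1}(x)$. ∎

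*Proof of Theorem 1.* The specification $D$ is computable from $\mathcal M$. We show that it is satisfiable if and only if $\mathcal M$ halts on the blank tape.

Suppose that some trace yields a $\mathtt{HALT}$-labeled interval. By Lemma 1, $c_k(x)=\mathtt{HALT}$ for some $k$ and $x$. The sequence $c_0,c_1,\dots$ is therefore not blank everywhere, so it is a translate of the run of $\mathcal M$, and that run halts.

Conversely, suppose that $\mathtt{HALT}$ appears in the run after $k$ steps. It does so at distance at most $k$ from the starting cell. Take the trace with ticks at $0,1,\dots,4k$ and one mark at $2k$. Then $n=4k$ and $c_k(x)=\mathtt{HALT}$ for some $x$ with $k\le x\le3k$. Lemma 1 gives a $\mathtt{HALT}$-labeled interval. ∎

### 3.2 Cycle-Free Data-Free nfer Satisfiability is ExpSpace-Hard

Without cycles, $D_3$ is unavailable. We instead let the trace list the run, and use the rules to check (1).

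**Theorem 2.** *Satisfiability of cycle-free data-free nfer is ExpSpace-hard, and hence NExpTime-hard, under polynomial-time reductions.*

Fix a language $L$ in ExpSpace. There are a machine $\mathcal M$ as above and a polynomial $p(m)\ge m$ with the following property. When started at cell $1$ on a word $w$ occupying cells $1,\dots,m$, with $m\ge1$, the machine stays within cells $1,\dots,2^{p(m)}$ and halts if and only if $w\in L$. It rejects by moving between two cells forever.

Let $c_0,c_1,\dots$ be its run on $w$, and put $W=2^{p(m)}+2$. Concatenate the configurations by setting $z_{kW+x}=c_k(x)$ for $0\le x<W$. Cells $-1$, $0$, $W-1$, and $W$ are always blank, so (1) gives
$$z_{i+W}=f(z_{i-1},z_i,z_{i+1})\qquad\text{for all }i\ge1,\tag{2}$$
including at the boundaries between configurations. Moreover, $w\in L$ if and only if $z_j=\mathtt{HALT}$ for some $j>W$.

The input identifiers are now $\Sigma=C$, and the target $\eta_T$ is fresh. Write $\alpha^r$ for $\alpha\cdots\alpha$ with $r$ factors. Repeated squaring defines $\alpha^r$ from $\alpha$ with $O(\log r)$ cycle-free rules. The specification consists of $D_1$ and
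$$\begin{aligned}
\mathtt{TICK}&\leftarrow a\wedge a&&(a\in C),\\
\mathtt{INIT}&\leftarrow z_0\cdot N\cdot z_1\cdots N\cdot z_m\cdot(N\cdot\square)^{W-m},\\
\mathtt{ERR}&\leftarrow a\cdot N\cdot b\cdot N\cdot c\cdot N^{W-1}\cdot d&&(a,b,c,d\in C,\ d\ne f(a,b,c)),\\
\eta_T&\leftarrow(\mathtt{INIT}\ \mathbf{before}\ \mathtt{HALT})\ \mathbf{unless\ contain}\ \mathtt{ERR}.
\end{aligned}$$
It is cycle-free and computable from $w$ in polynomial time. Every timestamp of the trace is now a tick, so $N$ joins consecutive timestamps.

*Proof of Theorem 2.* If $w\in L$, choose $j>W$ with $z_j=\mathtt{HALT}$ and take the trace $(z_0,0)\cdots(z_j,j)$. Then $[0,W]$ has label $\mathtt{INIT}$, and by (2) nothing has label $\mathtt{ERR}$. Thus $[0,j]$ has label $\eta_T$.

Conversely, suppose that an arbitrary trace gives $[s,e]$ the label $\eta_T$. Let $s=t_0<\dots<t_j=e$ be its distinct timestamps in $[s,e]$. By the rules for $\eta_T$ and $\mathtt{INIT}$, we have $j>W$, the identifier $\mathtt{HALT}$ occurs at $t_j$, and $z_i$ occurs at $t_i$ for each $i\le W$.

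We show by induction that, for $W<i\le j$, the identifier $z_i$ occurs at $t_i$ and no other does. At least one identifier occurs there; let $d$ be any of them. We already know that $z_{i-W-1}$, $z_{i-W}$, and $z_{i-W+1}$ occur at their respective timestamps. If $d\ne z_i$, then by (2) the subinterval $[t_{i-W-1},t_i]$ of $[s,e]$ has label $\mathtt{ERR}$, which the rule for $\eta_T$ forbids. So $d=z_i$.

Taking $i=j$ gives $z_j=\mathtt{HALT}$, and hence $w\in L$. ∎

## 4 Conclusion and Future Work

Undecidability of data-free nfer satisfiability follows directly from the halting problem, because the intervals over a sequence of ticks can hold the space-time diagram of a machine. Checking the same local update rule along the trace gives ExpSpace-hardness for cycle-free specifications. The conjecture of [5] that the cycle-free problem is NExpTime-complete can therefore hold only if NExpTime equals ExpSpace.

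We have not proved a matching upper bound. The cycle-free problem is decidable by the non-elementary procedure of [5], and it would be interesting to know whether it belongs to ExpSpace.
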